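# Computational Requirements for Electric Grid Admittance Estimation: One Missing Line Makes Total Least Squares NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured total least squares turns noisy voltage and current phasors into an estimate of the grid admittance matrix. In this paper, we ask whether prior topology information makes this non-convex problem easier to solve globally. We consider $n$ fully metered nodes, $\tau$ measurements and unit weights. When one line is known to be absent, one eigendecomposition gives the optimal value for $\tau\le n-2$, but computing it is NP-hard at $\tau=n-1$. Under the Exponential Time Hypothesis, it then has no polynomial-time constant-factor approximation. The problem is also strongly NP-hard on known radial grids with sufficiently many leaves. Without prior information, the eigenvalue formula, a complex version of a result of De Moor and David, holds for every $\tau$. With a prior graph, it holds for all data exactly when that graph is generically rigid in dimension $\tau$. The hardness results are worst-case. If the optimal residual is small relative to the smallest singular value of the reduced voltage matrix, one further linear least squares step is nearly optimal for every prior.

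## 1. Introduction

Phasor measurement units (PMUs) let an operator infer the lines of a grid, and their admittances, from operating data. Both voltages and currents are measured with error, so a natural estimate is the admittance matrix that requires the smallest correction to the data. Finding it is a non-convex structured total least squares (STLS) problem.

Several authors have applied such estimators to electric grids. For instance, Brouillon et al. in [3] develop likelihood-based estimators that accept prior information. Rin et al. in [1] consider three priors: a complete graph, a complete graph minus one edge, and a given tree. They show that these require $n-1$, $n-2$ and one noise-free measurement, respectively. For noisy data they solve the STLS problem locally by Newton's method. They report difficulty beyond 34 nodes, and use prior topology information to reach larger grids. In [2], the problem is replaced by ordinary least squares on averaged data. The complexity of solving it globally is left open.

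The numerical linear algebra literature contains both tractable and intractable cases; see [4] for a survey. The closest tractable case is due to De Moor and David in [5], who solve total least squares with a real symmetric unknown through an algebraic Riccati equation. In contrast, Gillis and Glineur in [6] prove that weighted low-rank approximation is NP-hard. Their reduction places the combinatorial instance in the weights. That freedom is absent here: the weights are all one, and for a complete graph minus one edge the whole structure is fixed by $n$.

In this paper, we show that prior topology information can destroy tractability. Our main result concerns one missing line. At the $n-2$ measurements prescribed in [1], the optimal value has a closed form. One measurement later, it is NP-hard to compute and, under the Exponential Time Hypothesis (ETH), hard to approximate within any constant factor. Thus a single linear constraint turns the problem of [5] into a hard one. We also prove strong NP-hardness for trees with many leaves. To our knowledge, both hardness results are new. The closed form adapts [5], and our addition is to identify the priors for which it remains valid.

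Section 2 defines the estimator, and Section 3 treats the three priors. Section 4 gives an approximation guarantee for small residuals. Section 5 presents two examples and Section 6 concludes. The reductions are in the Appendix.

### Notation

We write $\bar X$, $X^\top$ and $X^\dagger$ for the conjugate, transpose and conjugate transpose of $X$. Its spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. The identity matrix is $\mathrm{Id}$, the coordinate vectors are $e_i$, and the all-ones vector is $\mathbf 1$. The complete graph on $n$ nodes is $\mathcal K_n$. Complexity statements refer to rational data written in binary.

## 2. Preliminaries

A *prior* is a graph $\mathcal G$ on $\{1,\dots,n\}$ whose edges are the lines that may exist. Its admittance matrices form the linear space
$$\mathcal Y(\mathcal G)=\{Y\in\mathbb C^{n\times n}: Y=Y^\top,\ Y\mathbf 1=0,\ Y_{ij}=0\text{ for distinct non-adjacent }i,j\}.$$
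The columns of $V,I\in\mathbb C^{n\times\tau}$ are the measured voltage and current vectors. Define
$$f(Y)=\min_{\hat V}\ \|V-\hat V\|_F^2+\|I-Y\hat V\|_F^2,\qquad \mathrm{opt}_{\mathcal G}=\inf_{Y\in\mathcal Y(\mathcal G)}f(Y).\tag{1}$$
Up to a factor of two, this is the STLS problem of [1, Section 4] with identity weighting matrix. One weight for all voltages and another for all currents reduces to (1) by rescaling the data.

Let $N=n-1$, and let the columns of $Q\in\mathbb R^{n\times N}$ be any orthonormal basis of $\mathbf 1^\perp$. The *reduced* quantities are
$$\tilde V=Q^\top V,\qquad \tilde I=Q^\top I,\qquad \tilde Y=Q^\top YQ,\qquad X=\begin{bmatrix}\tilde V\\ \tilde I\end{bmatrix}.$$
We have $Y=Q\tilde YQ^\top$. For $\mathcal G=\mathcal K_n$, the matrix $\tilde Y$ ranges over all complex symmetric matrices.

Along $\mathbf 1$, the fitted voltage is free and the fitted current is zero. The rest of the cost is the sum of the squared distances from the columns of $X$ to the subspace $\{(v,\tilde Yv)\}=\ker[\tilde Y,-\mathrm{Id}]$. Hence
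$$f(Y)=\frac{\|\mathbf 1^\top I\|^2}{n}+\big\|S_Y^{-1}(\tilde Y\tilde V-\tilde I)\big\|_F^2,\qquad S_Y=(\mathrm{Id}+\tilde Y\tilde Y^\dagger)^{1/2}.\tag{2}$$

**Definition 1.** Let $r_\tau(\mathcal G)$ be the largest rank, over $V\in\mathbb C^{n\times\tau}$, of the map $Y\mapsto YV$ on $\mathcal Y(\mathcal G)$. The prior is *$\tau$-rigid* if $r_\tau(\mathcal G)=r_\tau(\mathcal K_n)$.

The matrix of this map is the transposed rigidity matrix [1, Lemma 1], so Definition 1 describes generic rigidity in dimension $\tau$.

## 3. Problem Formulation

We study the following problem for each of the three priors.

**Problem 1.** Given $\mathcal G$, $V$ and $I$, compute or approximate $\mathrm{opt}_{\mathcal G}$.

Finding a nearly optimal $Y$ is at least as hard, because $f(Y)$ can be evaluated by linear least squares.

### 3.1. Estimation with a complete or rigid graph

Define
$$J=\begin{bmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{bmatrix},\qquad C=XX^\dagger,\qquad M=C-J\bar CJ^\top .$$
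Let $\mathcal E_+$ and $\mathcal E_-$ be the positive and negative eigenspaces of the Hermitian matrix $M$. An $N$-dimensional subspace $\mathcal L\subset\mathbb C^{2N}$ is *Lagrangian* if $x^\top Jx'=0$ for all $x,x'\in\mathcal L$. The subspace $\{(v,\tilde Yv)\}$ is Lagrangian exactly when $\tilde Y$ is symmetric.

**Theorem 1.**

*(a) For every $\tau$ and all data,*
$$\mathrm{opt}_{\mathcal K_n}=\frac{\|\mathbf 1^\top I\|^2}{n}+\frac12\|X\|_F^2-\frac14\|M\|_*.\tag{3}$$

*(b) There is a Lagrangian subspace $\mathcal L_0$ with $\mathcal E_+\subseteq\mathcal L_0\subseteq\mathcal E_+\oplus\ker M$. Project the columns of $X$ orthogonally onto $\mathcal L_0$, and call the resulting voltage and current blocks $V_0$ and $I_0$. Any $Y\in\mathcal Y(\mathcal G)$ with $\tilde YV_0=I_0$ is a global minimizer of (1).*

*(c) The equality $\mathrm{opt}_{\mathcal G}=\mathrm{opt}_{\mathcal K_n}$ holds for all $V,I\in\mathbb C^{n\times\tau}$ if and only if $\mathcal G$ is $\tau$-rigid.*

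*Proof.* The map $\theta x=J\bar x$ is an antilinear isometry with $\theta^2=-\mathrm{Id}$ and $\theta x\perp x$. A subspace $\mathcal L$ is Lagrangian if and only if $\theta\mathcal L=\mathcal L^\perp$. Its orthogonal projector $P$ then satisfies $J\bar PJ^\top=\mathrm{Id}-P$. It follows that $\operatorname{tr}(PJ\bar CJ^\top)=\operatorname{tr}((\mathrm{Id}-P)C)$, and so
$$\|X-PX\|_F^2=\tfrac12\operatorname{tr}C-\tfrac12\operatorname{tr}(PM).$$
Since $\theta M=-M\theta$, the spectrum of $M$ is symmetric about zero and $\theta\mathcal E_+=\mathcal E_-$. Thus $\operatorname{tr}(PM)\le\frac12\|M\|_*$, with equality for a subspace as in (b).

To construct one, choose a unit vector $x\in\ker M$, pass to the $\theta$-invariant orthogonal complement of $\{x,\theta x\}$ in $\ker M$, and repeat. The chosen vectors and $\mathcal E_+$ span the required $\mathcal L_0$.

It remains, for (a) and (b), to show that $\mathcal L_0$ is a limit of subspaces $\{(v,\tilde Yv)\}$ with $\tilde Y$ symmetric. Let $\mathcal V$ be its projection onto the voltage coordinates, and let the columns of $U$ be a basis of $\mathcal V^\perp$. For $t\ne0$, the map $(v,i)\mapsto(v+tUU^\top i,\,i)$ preserves $x^\top Jx'$. Suppose it sends $(v,i)\in\mathcal L_0$ to a vector with zero voltage. Then $v=0$ and $U^\top i=0$. The Lagrangian property also gives $i^\top v'=0$ for all $v'\in\mathcal V$, so $i=0$. The image of $\mathcal L_0$ therefore has the required form, and we let $t\to0$.

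For (c), note that $\mathrm{opt}_{\mathcal G}$ is the squared distance from the data to $\mathcal X_{\mathcal G}=\{(V',YV'):Y\in\mathcal Y(\mathcal G),\ V'\in\mathbb C^{n\times\tau}\}$. If $\mathcal G$ is $\tau$-rigid, then $\mathcal Y(\mathcal G)V'=\mathcal Y(\mathcal K_n)V'$ for a dense set of $V'$. Hence $\mathcal X_{\mathcal G}$ is dense in $\mathcal X_{\mathcal K_n}$, and the distances agree.

Otherwise, choose $V$ at which both ranks are maximal, and $I\in\mathcal Y(\mathcal K_n)V\setminus\mathcal Y(\mathcal G)V$. Append the currents as a column to the matrix of the map $Y\mapsto YV$ on $\mathcal Y(\mathcal G)$. Some minor of order $r_\tau(\mathcal G)+1$ is non-zero at $(V,I)$, while all such minors vanish on $\mathcal X_{\mathcal G}$. Thus $\mathrm{opt}_{\mathcal G}>0=\mathrm{opt}_{\mathcal K_n}$. ∎

**Remark 1.** Formula (3) needs only the eigenvalues of a Hermitian matrix of order $2n-2$, so it can be evaluated to any accuracy in polynomial time. It applies to all three priors at the measurement counts of [1]. Indeed, a tree is 1-rigid. If only $(1,2)$ is missing and $\tau\le n-2$, a generic $V$ admits a vector $w$ with $w^\top[\mathbf 1,V]=0$ and $w_1w_2\ne0$. Subtracting a multiple of $ww^\top$ from $Y$ then removes the entry $Y_{12}$ without changing $YV$.

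### 3.2. Estimation with a complete graph minus one edge

At $\tau=n-1$, only the complete graph is $\tau$-rigid, so (3) can fail for every other prior. The next theorem shows that, for one missing edge, no efficient method replaces it unless $\mathrm P=\mathrm{NP}$. A node is *universal* if the prior joins it to every other node.

**Theorem 2.** *Let $\mathcal G$ be the complete graph minus one edge, and let $\tau=n-1$.*

*(a) For some constant $c>0$, approximating $\mathrm{opt}_{\mathcal G}$ within a factor $1+n^{-c}$ is NP-hard.*

*(b) Under ETH, no polynomial-time algorithm approximates $\mathrm{opt}_{\mathcal G}$ within any constant factor.*

*Both statements hold for real data with $\tilde V$ invertible. They also hold for any sequence of non-complete priors $\mathcal G_m$, constructible in time polynomial in $m$, in which $\mathcal G_m$ has at least $2m$ universal nodes.*

*Proof.* See the Appendix. ∎

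**Remark 2.** In the reduction, some very large measurements indicate that the forbidden line is present. Contradicting them directly is expensive. The estimator can instead bring a block of the impedance matrix close to singularity, after which a negligible correction cancels the forbidden admittance. It must therefore find the nearest singular symmetric matrix in a norm determined by the currents. That problem encodes the $2\to4$ operator norm.

**Remark 3.** The hard data have polynomially many bits but span exponentially many scales. We do not claim strong NP-hardness in Theorem 2. The proof applies unchanged if $Y$ must be real and positive semidefinite. Since $\sqrt{\mathrm{opt}_{\mathcal G}}$ is 1-Lipschitz in the data, the reduction also survives sufficiently small perturbations.

### 3.3. Estimation with a tree

A known tree leaves only $n-1$ admittances to estimate. The problem is nevertheless hard, even for polynomially bounded data. A *leaf* is a node of degree one.

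**Theorem 3.** *Let $\mathcal H$ be a simple graph on $p\ge2$ nodes. Let $\mathcal G$ be any connected prior with $n$ nodes, at least $16p^7$ of which are leaves. In polynomial time one can construct integer data, with $\tau\le n-1$ and entries of magnitude at most $n^3$, such that any estimate of $\mathrm{opt}_{\mathcal G}$ with additive error at most $1/n$ determines the size of a maximum cut of $\mathcal H$.*

*In particular, Problem 1 is strongly NP-hard on stars and on trees of maximum degree three.*

*Proof.* See the Appendix. ∎

## 4. Admittance matrix estimation with small residuals

We now show that every prior admits a good approximation when the required corrections are much too small to make $\tilde V$ lose rank. Algorithm 1 freezes the weight $S_Y$ in (2) at the estimate obtained without a prior. Freezing a parameter-dependent weight is a classical device [7]. The point here is the comparison with the global optimum.

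**Algorithm 1.** *Input:* $\mathcal G$, $V$ and $I$, with $\tau\ge n-1$.

1. Compute $V_0$ and $I_0$ as in Theorem 1(b).
2. Solve $\tilde Y_0V_0=I_0$ for $Y_0\in\mathcal Y(\mathcal K_n)$, and set $S_0=S_{Y_0}$.
3. Return a minimizer $Y_1$ of the linear least squares cost $\|S_0^{-1}(\tilde Y\tilde V-\tilde I)\|_F^2$ over $\mathcal Y(\mathcal G)$.

**Theorem 4.** *Let $\tau\ge n-1$, and let $\sigma$ be the smallest singular value of $\tilde V$. For any prior $\mathcal G$, if $\mathrm{opt}_{\mathcal G}<\varepsilon^2\sigma^2$ with $0<\varepsilon<1/3$, then Algorithm 1 is well defined and*
$$f(Y_1)\le\Big(\frac{1+\varepsilon}{1-3\varepsilon}\Big)^2\mathrm{opt}_{\mathcal G}.$$

*Proof.* Since $\|\tilde V-V_0\|<\sigma$, the matrix $V_0$ has rank $N$. Hence $\mathcal L_0=\{(v,\tilde Y_0v)\}$ for a symmetric $\tilde Y_0$, and Step 2 has a unique solution.

Take $Y\in\mathcal Y(\mathcal G)$ with $f(Y)\le\varepsilon^2\sigma^2$. Write $\tilde Y\tilde V-\tilde I=S_YR$ and $\tilde Y_0\tilde V-\tilde I=S_0R_0$. Both $R$ and $R_0$ have Frobenius norm at most $\varepsilon\sigma$. For any row vector $w$, we have $\|wS_Y\|=\|(w\tilde Y,w)\|$. Subtracting the two residual equations therefore gives
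$$\big|\|wS_Y\|-\|wS_0\|\big|\le\|w(\tilde Y-\tilde Y_0)\|\le\varepsilon\big(\|wS_Y\|+\|wS_0\|\big).$$
Thus $\|S_0^{-1}S_Y\|\le\kappa:=(1+\varepsilon)/(1-\varepsilon)$. By Step 3, the matrix $R_1=S_0^{-1}(\tilde Y_1\tilde V-\tilde I)$ satisfies $\|R_1\|_F\le\kappa\|R\|_F$.

Next, $(\tilde Y_1-\tilde Y_0)\tilde V=S_0(R_1-R_0)$, so $\|wS_{Y_1}\|\ge(1-(\kappa+1)\varepsilon)\|wS_0\|$. Consequently,
$$\|S_{Y_1}^{-1}S_0R_1\|_F\le\frac{\kappa\|R\|_F}{1-(\kappa+1)\varepsilon}=\frac{1+\varepsilon}{1-3\varepsilon}\|R\|_F.$$
Apply (2) and let $f(Y)$ tend to $\mathrm{opt}_{\mathcal G}$. ∎

## 5. Numerical examples

Both examples are evaluated analytically.

First, let $n=3$, $\mathbf 1^\top I=0$, $\tilde V=\mathrm{Id}$ and $\tilde I=e_1e_2^\top$. The eigenvalues of $M$ are $(\pm1\pm\sqrt5)/2$. Without a prior, (3) gives the global optimum $(3-\sqrt5)/2\approx0.382$. Correcting only the currents costs $0.5$.

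Second, let $\mathcal G$ be $\mathcal K_8$ minus one edge. Take the seven measurements of Lemma 4 with $m=3$, $A=\mathrm{Id}$, $d_j=1$, $K=10^9$ and $\delta=3\times10^{-4}$, so that $\gamma=2$. Without a prior, they are fitted exactly. With the prior, any six of them still have optimal value zero, by Theorem 1. All seven together have optimal value between $1.997$ and $2$.

## 6. Conclusion

Prior topology information lowers the number of measurements needed to identify a grid, but it can make the global STLS fit intractable. With unit weights, the optimal value without a prior is an eigenvalue computation for every $\tau$. With one missing line, this remains true through $\tau=n-2$, and the problem is NP-hard at $\tau=n-1$. Known trees with many leaves are also hard. When the residual is small in the sense of Theorem 4, estimating without the prior and imposing it afterwards is nearly optimal.

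We have not determined the complexity for paths, for trees with a fixed $\tau\ge2$, or for the complete graph with arbitrary meter weights.

## Appendix

### A. One missing line

For a real matrix $T$, let $\|T\|_{2\to4}$ be the maximum of $\|Tx\|_4$ over real unit vectors $x$. We use the following result of Barak et al.

**Lemma 1** ([8, Theorems 2.5 and 9.4]). *For some constant $c_0>0$, approximating $\|T\|_{2\to4}$ for $m\times m$ matrices within a factor $1+m^{-c_0}$ is NP-hard. Under ETH, which asserts that 3-SAT requires exponential time, no polynomial-time algorithm achieves any constant factor.*

Let $A\succeq\mathrm{Id}$ be a real symmetric $m\times m$ matrix, and let $D=\operatorname{diag}(d_1,\dots,d_m)$ have positive integer diagonal entries. For complex symmetric $\Delta$ and real $x$, define
$$\|\Delta\|_d^2=2\|\Delta D\|_F^2=\sum_{i,j}(d_i^2+d_j^2)|\Delta_{ij}|^2,$$
$$q(x)=\sum_{i,j}\frac{x_i^2x_j^2}{d_i^2+d_j^2},\qquad \gamma=\min_{x\ne0}\frac{(x^\top Ax)^2}{q(x)}.$$
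The weights $d_i^2+d_j^2$ are those of the symmetric Procrustes problem [9]. We first show that $\sqrt\gamma$ is the distance from $A$ to singularity in this norm.

**Lemma 2.**

*(a) Some real, singular, positive semidefinite $A_1$ satisfies $\|A_1-A\|_d^2\le\gamma$.*

*(b) If $\Delta$ is complex symmetric and $\sigma_{\min}(A+\Delta)\le\delta<1$, then $\|\Delta\|_d\ge(1-\delta)\sqrt\gamma$.*

*Proof.* (a) Let $x$ attain $\gamma$, and set
$$\Delta_{ij}=-\frac{x^\top Ax}{q(x)}\cdot\frac{x_ix_j}{d_i^2+d_j^2}.$$
Then $\|\Delta\|_d^2=\gamma$ and $x^\top(A+\Delta)x=0$. Take $A_1=A+t\Delta$ for the first $t\in(0,1]$ at which this matrix is singular.

(b) The Hermitian part of $A+\Delta$ is the real symmetric matrix $A+\operatorname{Re}\Delta$. Testing it on a least singular vector of $A+\Delta$ shows that its least eigenvalue is at most $\delta$. A corresponding real unit eigenvector $x$ has $x^\top Ax\ge1$. By the Cauchy–Schwarz inequality,
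$$(1-\delta)\,x^\top Ax\le-x^\top(\operatorname{Re}\Delta)x\le\|\Delta\|_d\sqrt{q(x)}.\qquad∎$$

Next, we separate the scales $d_j$ so that $q$ becomes approximately a sum of fourth powers.

**Lemma 3.** *Given a non-zero integer $m\times m$ matrix $T$ and an integer $r\ge2$, one can construct in polynomial time a rational $A\succeq\mathrm{Id}$ and positive integers $d_1,\dots,d_m,\lambda$ such that*
$$\|T\|_{2\to4}^4\le\frac{2\lambda^2}{\gamma}\le\Big(1+\frac4{r^2-1}\Big)\Big(1+\frac1{r^2}\Big)^2\|T\|_{2\to4}^4 .$$

*Proof.* Set $d_j=r^{2j}$, $\lambda=r^{2m}(\|T\|_F^2+1)$, and
$$B=(TT^\top+r^{-2}\mathrm{Id})^{-1},\qquad A=\lambda D^{-1/2}BD^{-1/2}.$$
Then $A$ is rational and $A\succeq\mathrm{Id}$. Substituting $x=D^{1/2}z$ gives $x^\top Ax=\lambda z^\top Bz$ and
$$q(x)=\sum_{i,j}\frac{d_id_j}{d_i^2+d_j^2}z_i^2z_j^2 .$$
The diagonal coefficients equal $1/2$, and the others lie between $0$ and $r^{-2|i-j|}$. Using $z_i^2z_j^2\le(z_i^4+z_j^4)/2$, we obtain
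$$\|z\|_4^4\le2q(x)\le\Big(1+\frac4{r^2-1}\Big)\|z\|_4^4 .$$
The maximum of $\|z\|_4^4/(z^\top Bz)^2$ is $\nu^4$, where $\nu=\|B^{-1/2}\|_{2\to4}$. By duality,
$$\nu^2=\max_{\|w\|_{4/3}=1}\big(\|T^\top w\|_2^2+r^{-2}\|w\|_2^2\big).$$
This lies between $\|T\|_{2\to4}^2$ and $\|T\|_{2\to4}^2+r^{-2}$. The result follows because $\|T\|_{2\to4}\ge1$. ∎

We now realize $\gamma$ as the optimal value of a grid problem.

**Lemma 4.** *Let $\mathcal G$ be non-complete with at least $2m$ universal nodes, where $m\ge3$. Given rational $A\succeq\mathrm{Id}$, positive integers $d_j$ and rational $\delta\in(0,1/4)$, one can construct in polynomial time real rational data, with $\tau=n-1$ and $\tilde V$ invertible, such that $\mathrm{opt}_{\mathcal K_n}=0$ and*
$$(1-4\delta)\gamma\le\mathrm{opt}_{\mathcal G}\le\gamma .$$

*Proof.* **Construction.** Label the nodes so that $(1,2)$ is missing and the nodes of $\Omega=\{3,\dots,2m+2\}$ are universal. Every missing edge has both ends outside $\Omega$. Put
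$$u_j=e_{2j+1}-e_{2j+2}\quad(1\le j\le m),\qquad \mathcal W=\{\mathbf 1,u_1,\dots,u_m\}^\perp .$$
Compute an orthogonal integer basis $w_1,\dots,w_{N-m}$ of $\mathcal W$. Take $Q=[Q_1,Q_2]$, where $Q_1$ has columns $u_j/\sqrt2$ and $Q_2$ has columns $w_k/\|w_k\|$. Subscripts on $N\times N$ matrices refer to this block partition. The rows of $Q_1$ vanish outside $\Omega$, so every $Y\in\mathcal Y(\mathcal K_n)$ satisfies
$$e_i^\top Ye_j=e_i^\top Q_2\tilde Y_{22}Q_2^\top e_j\qquad(i,j\notin\Omega).\tag{4}$$

Let $Y^\star\in\mathcal Y(\mathcal G)$ have unit admittance on each pair meeting $\Omega$, and zero admittance on the other pairs. Its eigenvalues on $\mathbf 1^\perp$ are $2m$ and $n$. Also $Y^\star u_j=nu_j$, so it preserves $\mathcal W$. Set
$$g=e_1+e_2-e_3-e_4\in\mathcal W,\qquad Y^\circ=Y^\star-gg^\top,\qquad \Gamma=Q_2^\top Y^\circ Q_2 .$$
Then $Y^\circ$ preserves $\mathcal W$, $e_1^\top Y^\circ e_2=-1$, and $\mathrm{Id}\preceq\Gamma\preceq n\,\mathrm{Id}$.

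Choose an integer $\beta\ge\max\{n,\|A\|,\sqrt\gamma\}$, using the bound $\gamma\le2d_1^2(e_1^\top Ae_1)^2$. Choose an integer $K\ge64\beta^4/\delta$. Both can be taken with polynomially many bits. The $N$ voltage–current pairs are
$$\Big(d_j\sum_iA_{ij}u_i,\ Kd_ju_j\Big)\quad(1\le j\le m),\qquad (Kw_k,\ KY^\circ w_k)\quad(1\le k\le N-m).$$
They are rational, and $\mathbf 1^\top I=0$. With $\Sigma=\operatorname{diag}(\|w_k\|)$,
$$\tilde V=\operatorname{diag}(\sqrt2AD,\ K\Sigma),\qquad \tilde I=\operatorname{diag}(\sqrt2KD,\ K\Gamma\Sigma).$$
Thus $\tilde V=Z_0\tilde I$ for the positive definite matrix $Z_0=\operatorname{diag}(A/K,\Gamma^{-1})$, which gives $\mathrm{opt}_{\mathcal K_n}=0$. Note that $\|Z_0\|\le1$ and $\|\tilde I^{-1}\|\le1/K$.

**Upper bound.** Take $A_1$ from Lemma 2(a), with a real unit null vector $v$. The matrix $\tilde Y^\star_{22}-\Gamma$ is positive semidefinite of rank one. By the Sherman–Morrison formula, $\Gamma^{-1}-(\tilde Y^\star_{22})^{-1}=bb^\top$ for a real vector $b$. For $t>0$, let
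$$Z=\begin{bmatrix}(A_1+t\,\mathrm{Id})/K&\sqrt{t/K}\,vb^\top\\ \sqrt{t/K}\,bv^\top&\Gamma^{-1}\end{bmatrix}.$$
The Schur complement of its first block is $\Gamma^{-1}-bb^\top=(\tilde Y^\star_{22})^{-1}$. Hence $Z$ is positive definite and $(Z^{-1})_{22}=\tilde Y^\star_{22}$. By (4), $Y=QZ^{-1}Q^\top$ belongs to $\mathcal Y(\mathcal G)$.

Keep the currents unchanged and fit the voltages by $Z\tilde I$. This gives $f(Y)\le\|(Z-Z_0)\tilde I\|_F^2$, and the right side tends to $\|A_1-A\|_d^2\le\gamma$ as $t\to0$.

**Lower bound.** It suffices to consider $Y\in\mathcal Y(\mathcal G)$ with $f(Y)\le\gamma$. There are corrections $E,F$ with
$$\tilde Y(\tilde V+E)=\tilde I+F,\qquad \|E\|_F^2+\|F\|_F^2=f(Y)\le\beta^2 .$$
The matrix $\tilde I+F$ has an inverse of norm at most $2/K$. Therefore $Z=\tilde Y^{-1}$ exists and is symmetric. From $(Z-Z_0)(\tilde I+F)=E-Z_0F$ we obtain
$$\|Z-Z_0\|\le4\beta/K.\tag{5}$$
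In particular, the first block row of $Z$ has norm at most $5\beta/K\le\delta$. Write $Z_{11}=(A+\Delta)/K$. The upper left block of the identity $(Z-Z_0)\tilde I=E-ZF$ now gives
$$\|\Delta\|_d\le\|E\|_F+\delta\|F\|_F\le(1+\delta)\sqrt{f(Y)}.\tag{6}$$

We claim that $s=\sigma_{\min}(A+\Delta)$ is at most $\delta$, and we may assume $s>0$. The Schur complement formula and (5) give
$$\tilde Y_{22}=(\Gamma^{-1}+\Xi)^{-1},\qquad \|\Xi\|\le\frac{4\beta}K+\frac{16\beta^2}{Ks},$$
where $\Xi=Z_{22}-\Gamma^{-1}-Z_{21}Z_{11}^{-1}Z_{12}$. If $\|\Xi\|<1/(2\beta^2)$, then
$$\|\tilde Y_{22}-\Gamma\|=\|(\mathrm{Id}+\Gamma\Xi)^{-1}\Gamma\Xi\Gamma\|<1 .$$
This contradicts (4), because $e_1^\top(Y-Y^\circ)e_2=1$. Hence $\|\Xi\|\ge1/(2\beta^2)$. Since $4\beta/K\le1/(4\beta^2)$, it follows that $s\le64\beta^4/K\le\delta$, as claimed.

Lemma 2(b) and (6) yield $f(Y)\ge\big(\frac{1-\delta}{1+\delta}\big)^2\gamma\ge(1-4\delta)\gamma$. ∎

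*Proof of Theorem 2.* Given $T\ne0$, clear denominators and pad with zeros so that $m\ge3$. Apply Lemma 3 with $r=\lceil1/\delta\rceil$. Then apply Lemma 4 to $\mathcal K_{2m+2}$ minus one edge, or to $\mathcal G_m$. The resulting data satisfy
$$2\lambda^2/\mathrm{opt}_{\mathcal G}=(1+O(\delta))\,\|T\|_{2\to4}^4 .$$
A factor-$\alpha$ estimate of $\mathrm{opt}_{\mathcal G}$ thus gives a factor-$\alpha^{1/4}(1+O(\delta))$ estimate of $\|T\|_{2\to4}$. Take $\delta$ to be a sufficiently small inverse polynomial in $m$. Since $n>m$, both claims follow from Lemma 1. ∎

### B. Priors with many leaves

We use large currents to tie most nodes to a common voltage. Each remaining leaf then chooses between an open line and a short circuit. These choices maximize a convex quadratic over a cube, which is the standard quadratic form of MAX-CUT.

*Proof of Theorem 3.* **Construction.** Let $\mathcal H$ have $k$ edges, and orient them arbitrarily. For each node $v$ of $\mathcal H$, let $a_v$ be its signed incidence row, extended by $p^2-\deg v$ ones in coordinates used by no other node. These rows have norm $p$ and use at most $p^3$ coordinates in total. A convex function on a cube is maximized at a corner, so
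$$\mu:=\max_{x\in[-1,1]^p}\Big\|\sum_vx_va_v\Big\|^2=4\operatorname{maxcut}(\mathcal H)+p^3-2k\le2p^3.\tag{7}$$

Set $\ell=4p^3$ and $m=2p\ell=8p^4$. Select $m$ leaves of $\mathcal G$ and split them into groups $(v,+)$ and $(v,-)$, each of size $\ell$. Pair the leaves within each group. Call the other $h=n-m\ge8p^7$ nodes the *hub*. The hub is connected and contains the neighbour of every selected leaf.

In the *main measurements*, the hub has zero voltage and current. A leaf $j$ in group $(v,\pm)$ has voltage row $V_j=\pm a_v$. Each pair of leaves also receives one new measurement, in which its two currents are $p$ and $-p$ and all other entries are zero. There are no other currents. Thus $\|V_j\|=\|I_j\|=p$ for each selected leaf, and every voltage row is orthogonal to every current row.

Finally, fix a hub node $o$. For each other hub node $a$, add an *auxiliary measurement* with zero voltage and current $n^3(e_a-e_o)$. In total, $\tau\le p^3+m/2+h-1\le n-1$.

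**Upper bound.** Let $x\in\{\pm1\}^p$ attain (7), and let $\mathcal S$ be the union of the groups $(v,x_v)$. Give admittance zero to the lines of the selected leaves outside $\mathcal S$, and admittance $t$ to all other lines. At the isolated leaves, keep the voltages and set the currents to zero. Keep all other currents.

The fitted currents $\hat I$ sum to zero on the remaining connected component. They are therefore produced by voltages on that component that tend to any prescribed common row as $t\to\infty$. Use zero for the auxiliary measurements and a row $z$ for the main ones. Then
$$\mathrm{opt}_{\mathcal G}\le\min_z\Big(h\|z\|^2+\sum_{j\in\mathcal S}\|V_j-z\|^2\Big)+(m-|\mathcal S|)p^2=mp^2-\frac{\ell^2\mu}{h+p\ell}.\tag{8}$$

**Lower bound.** Since $mp^2<n$, it suffices to consider fits of cost at most $n$. Let $\hat V$ and $\hat I=Y\hat V$ denote the fitted main measurements. Both have Frobenius norm at most $2\sqrt n$.

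The fitted auxiliary measurement for $a$ has voltage $\xi$ and current $n^3(e_a-e_o)+\zeta$, where $\|\xi\|,\|\zeta\|\le\sqrt n$. Symmetry of $Y$ gives
$$\big(n^3(e_a-e_o)+\zeta\big)^\top\hat V=\xi^\top\hat I .$$
Hence $\|\hat V_a-\hat V_o\|\le4/n^2$. Replace each hub row by $z=\hat V_o$, and shift each selected leaf's row by the same amount as its neighbour's row. This changes $\hat V$ by at most $4n^{-3/2}$ in Frobenius norm, so the squared error grows by at most $12/n$.

The relation $\hat I_j=y_j(\hat V_j-z)$ now holds at each selected leaf, where $y_j$ is the admittance of its line. Put
$$c_j=(1+|y_j|^2)^{-1/2},\qquad s_j=y_jc_j,\qquad \rho_j=s_jV_j-c_jI_j .$$
Then $\|\rho_j\|=p$, and by the Cauchy–Schwarz inequality the squared error at leaf $j$ is at least $\|\rho_j-s_jz\|^2$. Therefore
$$f(Y)+\frac{12}n\ge h\|z\|^2+\sum_j\|\rho_j-s_jz\|^2\ge mp^2-\frac1h\Big\|\sum_j\bar s_j\rho_j\Big\|^2 .\tag{9}$$
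By orthogonality,
$$\Big\|\sum_j\bar s_j\rho_j\Big\|^2=\Big\|\sum_j|s_j|^2V_j\Big\|^2+\Big\|\sum_j\bar s_jc_jI_j\Big\|^2\le\ell^2\mu+\frac{mp^2}2.\tag{10}$$
Here the first sum equals $\ell\sum_vx_va_v$ for some $x\in[-1,1]^p$. In the second, each of the $m/2$ pairs contributes at most $p^2$, because $|s_jc_j|\le1/2$.

**Recovering the cut.** Combining (8)–(10), and using $\mu p\ell\le h$, gives
$$\mu-1\le\frac h{\ell^2}\big(mp^2-\mathrm{opt}_{\mathcal G}\big)\le\mu+\frac14+\frac{12}{\ell^2}\le\mu+1 .$$
An error of $1/n$ in $\mathrm{opt}_{\mathcal G}$ changes the scaled quantity by less than one. By (7), the possible values of $\mu$ are four apart, so the maximum cut size is determined. MAX-CUT on simple graphs is NP-hard [10], and the data are polynomially bounded integers. ∎

## References

[1] N. Rin, I. Shames, I. R. Petersen, E. L. Ratnam, Data requirements for electric grid topology and admittance estimation, arXiv:2605.00404 (2026).

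[2] N. Rin, I. Shames, I. R. Petersen, N. I. Nimalsiri, E. L. Ratnam, Plug-in estimation method for topology and admittance estimation in electric grids, arXiv:2610.30434 (2026).

[3] J.-S. Brouillon, E. Fabbiani, P. Nahata, K. Moffat, F. Dörfler, G. Ferrari-Trecate, Bayesian error-in-variables models for the identification of power networks, arXiv:2107.04480 (2021).

[4] I. Markovsky, S. Van Huffel, Overview of total least-squares methods, Signal Processing 87 (2007) 2283–2302.

[5] B. De Moor, J. David, Total linear least squares and the algebraic Riccati equation, Systems & Control Letters 18 (1992) 329–337.

[6] N. Gillis, F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard, SIAM Journal on Matrix Analysis and Applications 32 (2011) 1149–1165.

[7] C. K. Sanathanan, J. Koerner, Transfer function synthesis as a ratio of two complex polynomials, IEEE Transactions on Automatic Control 8 (1963) 56–58.

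[8] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, Y. Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, in: Proceedings of STOC, 2012; full version arXiv:1205.4484.

[9] N. J. Higham, The symmetric Procrustes problem, BIT 28 (1988) 133–143.

[10] M. R. Garey, D. S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoretical Computer Science 1 (1976) 237–267.
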